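# The longest loop of a normal sample: dependency on the covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sup-norm of a persistence landscape is half the length of the longest bar. We determine the large-sample law of this length for the Vietoris–Rips loops of $N$ independent normal vectors in $\mathbb R^m$, for fixed $m\ge2$ and any covariance matrix with condition number at most $(\log N)^{1-\delta}$, $\delta>0$. The law is Gumbel, with explicit norming constants. For a fixed positive definite covariance matrix with largest eigenvalue $\theta_1$, the longest bar is asymptotic to $\frac{m-1}{6}\sqrt{\theta_1}\log\log N/\sqrt{2\log N}$. It is created by three outliers, and its death-to-birth ratio tends to $8/5$. For unit variances and a common correlation $\rho\in[0,1)$, it follows that correlation lengthens the longest loop of a large sample. The median length peaks at $1-\rho\sim 2m/((m-1)\log\log N)$.

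**Keywords:** topological data analysis, persistence landscapes, covariance matrix, extreme values

## 1. Introduction

Topological data analysis describes a noisy point cloud by its persistence diagram. The persistence landscape of Bubenik (2015) turns this diagram into a function whose norms can be averaged, and Gidea and Katz (2018) used these norms to track loops in stock returns. Aromi, Katz and Vives (2021) studied how the mean norms depend on the covariance matrix $\Sigma$, with eigenvalues $\theta_1\ge\dots\ge\theta_m$. By estimating the persistence of the longest loop, they bounded the mean $L^1$-norm by $C(N)\theta_2$. In their simulations with 50 bivariate normal points of unit variances, this mean decreases as the correlation grows. Balitskiy et al. (2024) give related deterministic bounds in terms of widths.

Such bounds show that loops disappear when a cloud is flattened onto a line. They do not say when loops *begin* to shrink. In this paper we ask: **at which correlation is the longest loop longest?**

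For large normal samples, the answer is close to $\rho=1$. Let $L_N$ be the length of the longest bar, and suppose that the coordinates have unit variances and common correlation $\rho$. We prove that, uniformly in $\rho\in[0,1)$,
$$
\mathrm E\,L_N=\frac{(m-1)\sqrt{1+(m-1)\rho}}{6\sqrt{2\log N}}\Big(\log_+\big((1-\rho)\log N\big)+o(\log\log N)\Big).
$$
For fixed $\rho$, the leading term is thus governed by $\theta_1$ and increases with $\rho$. The median of $L_N$ peaks at $1-\rho\sim2m/((m-1)\log\log N)$. To locate this peak we prove a Gumbel limit theorem in which $\Sigma$ may degenerate with $N$. Its geometric ingredient is a sharp inequality: if points above a hyperplane form, together with that hyperplane, a loop of persistence $\ell$, then their heights add up to at least $6\ell$.

The closest earlier results concern degree zero. Penrose (1998) found the Gumbel law for the longest edge of the minimal spanning tree of a standard normal sample, and Hsing and Rootzén (2005) treated correlated planar samples; see also Hyndman et al. (2026). In positive degrees, Adler et al. (2014) showed that normal noise creates no cycles far from its core at a fixed scale. Owada and Bobrowski (2020) studied Čech cycles formed by the points outside a large ball, with restricted birth times. For Poisson samples in a window or torus, extreme lifetimes were studied by Chenavier and Hirsch (2020) and Hirsch et al. (2024). Extreme death-to-birth ratios were studied by Bobrowski et al. (2017) and Bobrowski and Skraba (2026). We know of no earlier determination of the leading constant, or of the limit law, of the longest loop of a normal sample. The separation of the sample into a dense core and outliers is taken from Penrose and from Adler et al.

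Section 2 contains the topological background. In Section 3 we prove the inequality and the limit theorem. Section 4 treats the dependency on the correlation, and Section 5 contains concluding remarks.

## 2. Background

### 2.1 Loops and the persistence landscape

For a finite set $Y\subset\mathbb R^m$, the Vietoris–Rips complex $VR_v(Y)$ consists of the subsets of diameter at most $v$. Homology has coefficients in any fixed field, and a *bar* $[b,d)$ always belongs to the barcode in degree one. The landscape $\Lambda(k,x)$ is the $k$-th largest of the numbers $\max(0,\min(x-b,d-x))$. Hence $\|\Lambda\|_\infty=L/2$, where $L$ is the largest value of $d-b$, or zero if there are no bars.

### 2.2 Collapsing a nearly convex core

**Definition 1** *Let $P$ be a finite family of points, possibly with repetitions, and $A$ a nonempty closed set. The complex $M_v(P,A)$ consists of $VR_v(P)$, a vertex $*$, and the cones $\sigma\cup\{*\}$ over those simplices $\sigma$ whose vertices all lie within distance $v$ of a single point of $A$.*

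The midpoint argument in the next proof is in the spirit of Attali et al. (2013) and Zaremsky (2022).

**Proposition 2** *Let $Y=A\sqcup P$ be finite, with $A$ within Hausdorff distance $\kappa>0$ of a nonempty convex set. For $v\ge16\kappa$, the map $VR_v(Y)\to M_v(P,A)$ that sends $A$ to $*$ is an isomorphism in homology. In particular, every bar of $A$ dies by $16\kappa$.*

**Proof** For a simplex $\sigma$ of $VR_v(P)$, possibly empty, let $A_\sigma$ be the set of points of $A$ within distance $v$ of all its vertices. Filter both augmented chain complexes by the number of vertices in $P$. The graded pieces are indexed by $\sigma$. If $A_\sigma$ is empty, the map on the piece is an isomorphism. Otherwise it is, up to a shift, the map from the augmented chains of $VR_v(A_\sigma)$ to those of a point. It therefore suffices to show that $VR_v(A_\sigma)$ is contractible when it is nonempty.

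Let $a,a'\in A_\sigma$ with $|a-a'|>v$. Some $z\in A$ lies within $2\kappa\le v/8$ of their midpoint. If $v\le s\le|a-a'|$ and $|x-a|,|x-a'|\le s$, the parallelogram law gives
$$|x-z|\le(\sqrt3/2+1/8)s<s.$$
Taking $s=v$ shows that $z\in A_\sigma$. Now add the missing edges to the flag complex $VR_v(A_\sigma)$ in order of length. Taking $s=|a-a'|$ shows that the link of $aa'$, when this edge is added, is a cone with apex $z$. So the homotopy type never changes, and the process ends with a full simplex. ∎

## 3. The sup-norm of the persistence landscape

### 3.1 An extremal problem above a hyperplane

In this subsection $H=\{x_m=0\}$, all points have height $y(p)=p_m\ge0$, and $h(P)=\sum_{p\in P}y(p)$. A 1-cycle of $M_b(P,H)$ *survives until* $d$ if it is not a boundary in $M_v(P,H)$ for $b\le v<d$.

**Definition 3** *An arch of size $b$ is a triple $(p_-,p_0,p_+)$ in a vertical plane with coordinates $(-4b/5,\,b)$, $(0,\,8b/5)$, $(4b/5,\,b)$.*

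The four sides of the cycle $*\,p_-p_0p_+$ appear at $b$, and both diagonals appear at $8b/5$. The total height $18b/5$ is six times the persistence. No other configuration does as well.

**Proposition 4** *If a cycle of $M_b(P,H)$ survives until $d>b>0$, then*
$$h(P)\ge6(d-b).$$
*Equality implies that $d=8b/5$ and that the points of positive height form an arch of size $b$.*

**Proof** Scale so that $b=1$, write $u=d$, and assume that
$$h(P)\le6u-6.\tag{1}$$
Simple cycles span all cycles, so one of them survives. If it passes through $*$, replace $*$ by a chain of new points of $H$, with steps at most 1, joining the projections of its two neighbours. Sending the new points to $*$ is a simplicial map that takes the new cycle to the old one, so the new cycle also survives.

We now have a surviving polygon $(p_i)_{i\in\mathbb Z/n}$ with sides at most 1 and heights $y_i$. Let $p_0$ be a highest vertex. A triangle bounds at scale 1, a quadrilateral at scale $\sqrt2$, and a pentagon or hexagon at scale 2. Hence
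$$n\ge4,\qquad n\ge5\ \text{ if }u>\sqrt2,\qquad n\ge7\ \text{ if }u>2.$$
We repeatedly use the fact that heights change by at most 1 along a side.

Call a pair $p,q$ *grounded* if $|p-q|<u$ and some point of $H$ is at distance less than $u$ from both. A polygon whose sides are all grounded bounds before $u$, by coning to $*$. For $y(p)<u$, put $R(p)=\sqrt{u^2-y(p)^2}$. Suppose that $y(p)$, $y(q)$ and $|p-q|$ are less than $u$ and that the pair is not grounded. Then the horizontal distance between $p$ and $q$ is at least $R(p)+R(q)$. Since $R(p)\ge u-y(p)$, this gives
$$|p-q|^2\ge2u^2+2R(p)R(q)-2y(p)y(q)\ge2u\big(2u-y(p)-y(q)\big).\tag{2}$$
Put $a=u-1/(2u)$. By (2), an ungrounded side has either one endpoint of height at least $u$, or two endpoints of height at least $a$.

*Step 1: at most two vertices have height at least $a$.* Otherwise take three of them, then two further vertices adjacent to these, then two more, as far as the bounds on $n$ allow. The total height is at least $3a$ if $u\le\sqrt2$, at least $5a-2$ if $\sqrt2<u\le2$, and at least $7a-6$ if $u>2$. Each bound exceeds $6u-6$ in its range.

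*Step 2: at most one vertex has height at least $u$.* If there are two, the same count gives $h(P)\ge4u-2$, and also $h(P)\ge6u-6$ when $u>2$. So (1) forces $u\ge2$, and the positive heights are exactly the positive numbers among $u,u,u-1,u-1,u-2,u-2$. The two highest vertices are adjacent, since otherwise they would have three neighbours of height at least $u-1$. Their other neighbours lie vertically below them, so these four vertices have diameter at most $\sqrt2$. Cutting off the top two leaves a polygon with sides at most 1 and heights at most $u-1<a$. All its sides are grounded, a contradiction.

By Steps 1 and 2, every ungrounded side contains $p_0$. Consequently, some side at $p_0$ is ungrounded. The chord $p_{-1}p_1$ is ungrounded as well, since otherwise we could cut off $p_0$. Put $r=|p_1-p_{-1}|$, and note that $y_{\pm1}<u$.

*Step 3: $y_0\ge u$.* Suppose that $y_0<u$, and let $p_0p_1$ be ungrounded. Put
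$$t=2u-y_0-y_1,\qquad g=y_0-y_{-1}\in[0,1],\qquad w=\sqrt{1-g^2}.$$
By (2), $t\le1/(2u)$. Summing the heights of $p_{-1},\dots,p_2$ in (1) gives
$$g\ge5-2u-2t\ge5-2u-1/u.$$
As $g\le1$, we get $u\ge1+1/\sqrt2>1.7$ and $t<0.3$.

The horizontal distance from $p_0$ to $p_{-1}$ is at most $w$, and both neighbours of $p_0$ lie no higher than $p_0$. Hence $r^2\le2+2w$. If $r\ge u$, then
$$g+w\ge2-1/u+(2-u)^2/2>\sqrt2,$$
which is impossible. So $r<u$. Since the chord is ungrounded,
$$R(p_1)+R(p_{-1})\le1+w.\tag{3}$$

Now sum the heights of $p_{-2},\dots,p_2$ if $u\le2$, and of $p_{-2},\dots,p_3$ if $u>2$. In both cases (1) gives $g\ge1-3t/2>0.55$. Therefore
$$R(p_{-1})^2\ge0.55\,(2u-0.55)>(5/4)^2.$$
Also $u-y_1\ge t/2$, so
$$R(p_1)^2\ge ut-t^2/4\ge\tfrac9{16}\big(3t-\tfrac94t^2\big)\ge\tfrac9{16}w^2.$$
The left side of (3) thus exceeds $5/4+3w/4\ge1+w$, a contradiction.

*Step 4: the arch.* Put $s=2u-y_1-y_{-1}$. Since $y_0\ge u$, the parallelogram law gives
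$$r^2\le4-|p_1+p_{-1}-2p_0|^2\le4-s^2.$$
The chord is ungrounded, so $r^2\ge u^2$ or $r^2\ge2us$. Thus
$$s^2+\min(u^2,2us)\le4.\tag{4}$$
Summing three, five or seven heights around $p_0$ in (1) gives
$$s\ge6-3u,\qquad s\ge2-u/2\ \text{ if }u>\sqrt2,\qquad s\ge u/3\ \text{ if }u>2.$$

If $u>12/5$, the last bound makes the left side of (4) at least $7u^2/9>4$. If $8/5<u\le12/5$, the middle bound makes it at least
$$\min\big(4-2u+\tfrac54u^2,\ 4+2u-\tfrac34u^2\big)>4.$$
So $u\le8/5$. Then $2s\ge u$, and (4) gives $u^2+(6-3u)^2\le4$. This forces $u=8/5$ and equality throughout. In particular, (1) is an equality, $y_0=r=8/5$, the sides at $p_0$ have length 1, the vector $p_1+p_{-1}-2p_0$ is vertical, and all other heights vanish. These conditions describe an arch. ∎

**Proposition 5** *For every $\eta>0$ there is $\xi>0$ with the following property. If a cycle of $M_b(P,H)$ survives until $d>b>0$ and $h(P)\le(6+\xi)(d-b)$, then $P$ contains three points within $\eta(d-b)$ of the points of an arch of size $5(d-b)/3$.*

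**Proof** Normalize so that $d-b=1$ and $h(P)\le7$. Choose a surviving simple cycle with the fewest vertices in $P$. At most two of these have height at most $b$, for otherwise joining them to $*$ would split the cycle into cycles with fewer vertices in $P$. So it has at most $2+7/b$ vertices in $P$.

By (2), some vertex has height at least $d/2>1/2$, whence $d\le14$. If $b<1/4$, a walk along the cycle from this vertex must leave the ball of radius $1/4$ around it before it returns or reaches $*$. This requires total height at least $1/(16b)$. Thus $b$ is bounded below, and the number of vertices is bounded above.

Suppose that the statement fails along a sequence $\xi\to0$. After horizontal translations and passage to a subsequence, the cycles and the values of $b$ converge. The scale at which a simplex enters is continuous in its vertices, so the limit cycle survives. Its total height is at most 6. By Proposition 4 it contains an arch of size $5/3$, a contradiction. ∎

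### 3.2 Reduction to three outliers

Let $X_1,\dots,X_N$ be independent normal vectors in $\mathbb R^m$ with a common mean and covariance matrix $\Sigma$. The dimension $m\ge2$ is fixed. The matrix may depend on $N$, subject to
$$\theta_m\ge\theta_1(\log N)^{\delta-1}\quad\text{for a fixed }\delta\in(0,1).\tag{A}$$
Put
$$T=\sum_{j=2}^m\log\Big(\frac{\theta_j}{\theta_1}\log N\Big).$$
Then $T\asymp\log\log N$. Constants $c,C>0$ may depend on $m$ and $\delta$. In the proofs we take mean zero, $\Sigma$ diagonal and $\theta_1=1$.

Define $S$ by $N(2\pi)^{-m/2}(\det\Sigma)^{-1/2}e^{-S/2}=S^{m/2}$, so that $S=2\log N+O(T)$. The rescaled cloud $Y=\{\sqrt S\,X_i\}$ has intensity
$$n(p)=\exp\frac{S^2-p^{\top}\Sigma^{-1}p}{2S}.$$
Its *core* is the ellipsoid $D=\{n\ge1\}$. From now on, the height of a point is $y(p)=\operatorname{dist}(p,D)$.

For $x=S\Sigma^{1/2}\omega\in\partial D$, with $|\omega|=1$, let $\nu$ be the outward normal and $\gamma=|\Sigma^{-1/2}\omega|\ge1$. The surface element is $dx=S^{m-1}(\det\Sigma)^{1/2}\gamma\,d\omega$, and
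$$n(p)=\exp\Big(-\gamma\langle p-x,\nu\rangle-\frac{(p-x)^{\top}\Sigma^{-1}(p-x)}{2S}\Big).\tag{5}$$
All radii of curvature of $\partial D$ are at least $S\theta_m\ge e^{cT}$. Hence, within distance $O(T)$ of $x$, both the quadratic term in (5) and the deviation of $\partial D$ from its tangent plane are $O(e^{-cT})$.

Write $\gamma^2-1=\sum_{j\ge2}\mu_j\omega_j^2$, where $\mu_j=1/\theta_j-1$. Comparison with boxes shows that
$$\big|\{\omega:\gamma^2-1\le s\}\big|\asymp\prod_{j\ge2}\min\big(1,\sqrt{s/\mu_j}\big).\tag{6}$$
In particular, $\int_{\partial D}e^{-(\gamma-1)}dx\le CS^{m-1}\det\Sigma\le Ce^T$.

If $y(p)\ge1$ and $p$ projects to $x$, then (5) gives $n(p)\le e^{-(\gamma-1)}e^{-y(p)}$. Integration in normal coordinates yields, for $t\ge1$,
$$\int_{y(p)>t}n(p)\,dp\le Ct^{m-1}e^{T-t}.\tag{7}$$
Similarly, for fixed $j$ and $t=O(T)$,
$$\int n(p_1)\cdots n(p_j)\,dp\le T^{C_j}e^{T-t},\tag{8}$$
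where the integral is over tuples with heights at least 1, diameter at most $T^2$, and total height at least $t$.

**Proposition 6** *For each fixed $\varepsilon>0$, the following hold with probability tending to one.*

1. *Every point of $D$ is within $\varepsilon T$ of $Y\cap D$.*
2. *Every subset of $Y$ with diameter at most $T^2$ and all heights above $\varepsilon T$ has total height at most $(1+\varepsilon)T$.*

*Moreover, the Hausdorff distance $d_H(Y,D)/T$ is bounded in $L^2$, and its mean is at most $1+o(1)$.*

**Proof** Take an $(\varepsilon T/2)$-net of $D$ with at most $S^C$ points. By the curvature bound, a ball of radius $\varepsilon T/2$ around a net point meets $D$ in volume at least $c(\varepsilon T)^m$. So item 1 fails with probability at most $S^Ce^{-c(\varepsilon T)^m}$, which is smaller than any fixed power of $1/S$ because $m\ge2$. A set violating item 2 has a violating subset of at most $2+1/\varepsilon$ points, so item 2 follows from (8).

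The $L^2$ bound follows from (7), the estimate for item 1, and the crude bound $d_H(Y,D)\le2S+\max_{p\in Y}y(p)$. Items 1 and 2 then give the bound on the mean. ∎

**Definition 7** *For a triple $(p_-,p_0,p_+)$ put $r_\pm=|p_\pm-p_0|$ and $r=|p_+-p_-|$. The triple is an $\eta$-arch if $y(p_\pm)$ and $r_\pm$ are within $\eta T$ of $5T/18$, and $y(p_0)$ and $r$ are within $\eta T$ of $4T/9$. For a triple in $Y$, let $a_i$ be the distance from $p_i$ to $Y\setminus\{p_-,p_0,p_+\}$, and put*
$$b^*=\max(a_-,a_+,r_-,r_+),\qquad d^*=\min(a_0,r).$$

**Proposition 8** *For every sufficiently small $\eta>0$ there is $\varepsilon>0$ such that, with probability tending to one, each $\eta$-arch of $Y$ contributes the bar $[b^*,d^*)$, and every bar of length at least $(1/6-\varepsilon)T$ is contained in such a bar.*

**Proof** Work on the event of Proposition 6, with $\varepsilon\le\eta$ to be chosen. By Proposition 2, all bars die before $20T$.

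For a level $\kappa\ge\varepsilon T$, split $Y$ into the set $A$ of points of height at most $\kappa$ and the remaining set $P$. Call the components of $VR_{20T}(P)$ *clusters*. For $16\kappa\le v\le20T$, Proposition 2 identifies $H_1(VR_v(Y))$, naturally in $v$, with the direct sum of the spaces $H_1(M_v(P',A))$ over the clusters $P'$.

*Arches give bars.* Take $\kappa=4\eta T$. An $\eta$-arch has total height at least $(1-3\eta)T$. By item 2, no other point of height above $\kappa$ lies within $T^2/3$ of it. It is therefore a whole cluster, and $a_i=y(p_i)+O(\eta T)$.

The point of $A$ nearest to $p_0$ is within $O(\sqrt\eta\,T)$ of the projection of $p_0$. In an exact arch of size $b$, that projection is at distance $\sqrt{41}\,b/5<8b/5$ from $p_\pm$. Hence the square $*\,p_-p_0p_+$ is completed at $b^*$, its diagonals enter at $a_0$ and $r$, and each diagonal enters together with its two triangles. This summand has the single bar $[b^*,d^*)$. Since $b^*>16\kappa$, it is a bar of $Y$.

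*Long bars come from arches.* Take $\kappa=\varepsilon T$, and let $[b,d)$ be a bar with $d-b\ge(1/6-\varepsilon)T$. Its part above $16\kappa$ belongs to the summand of some cluster $P'$. By item 2, this cluster has a bounded number of points, diameter $O(T)$, and total height at most $(1+\varepsilon)T$.

Let $H$ be the tangent plane to $D$ at the projection of one of its points. Replacing $A$ by $H$ changes the entry scales of simplices by at most $2\varepsilon T$, and changes heights by $o(1)$. We obtain a cycle of $M_{b'}(P',H)$ that survives until $d'$, where $d'-b'\ge d-b-20\varepsilon T$. Proposition 4 gives $d'-b'=T/6+O(\varepsilon T)$. If $\varepsilon$ is small enough, Proposition 5 shows that $P'$ contains an $\eta$-arch.

All other points of $P'$ have height at most $4\eta T$. Passing from level $\varepsilon T$ to level $4\eta T$ sends them to $*$, so it maps the summand of $P'$ into the summand of the arch. For $v\ge64\eta T$, this passage is an isomorphism on the full homology, by Proposition 2. Hence the summand of the arch is nonzero on the nonempty interval $[\max(b,64\eta T),d)$. As $b^*>64\eta T$, we conclude that $[b,d)\subset[b^*,d^*)$. ∎

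### 3.3 The frequency of arches

Put
$$c_m=\frac{81\,(\sqrt5/8)^{m-1}\,\pi^{1-m/2}}{\Gamma\big(\frac{m-1}2\big)}.$$
Consider a Poisson process on $\mathbb R^m$ with intensity $e^{-y}$, where $y$ is the last coordinate. For a fixed triple, let $a_i$ be the distance from $p_i$ to the process, and define $b^*$ and $d^*$ as before. Set
$$I(\ell)=\frac12\int e^{-y_--y_0-y_+}\,\mathrm P(d^*-b^*>\ell)\,dp_-\,dy_0\,dp_+.$$
Here the horizontal position of $p_0$ is fixed. The integral is over the window where the three heights and three distances are within $\eta\ell$ of those of an arch of size $5\ell/3$. The factor $1/2$ identifies a triple with its reversal.

**Proposition 9** *If $\ell\to\infty$, $\eta\to0$ and $\eta\ell/\log\ell\to\infty$, then*
$$I(\ell)\sim2^{1-m}c_m(6\ell)^{-3/2}e^{-6\ell}.$$

**Proof** The window has total weight at most $e^{-6\ell+O(\eta\ell)}$. We may therefore discard events of conditional probability at most $e^{-c\sqrt\eta\,\ell}$.

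Let $\Phi(a)=\int_{|z|\le a}e^{z_m}dz$. Then $\Phi(a)\sim\Phi'(a)\sim(2\pi a)^{(m-1)/2}e^a$, and $\mathrm P(a_i>a)=\exp(-\Phi(a)e^{-y_i})$. So we may assume that $|a_i-y_i|\le\sqrt\eta\,\ell$. The three balls $B(p_i,y_i+\sqrt\eta\,\ell)$ overlap only at heights above $c\ell$, since their lowest points are more than $\ell$ apart. The overlaps have exponentially small mass, so we may also treat the $a_i$ as independent.

*Coordinates.* Put $E_i=\Phi(a_i)e^{-y_i}$. The joint weight of $(y_i,a_i)$ becomes
$$\frac{\Phi'(a_i)}{\Phi(a_i)^2}E_ie^{-E_i}\,dE_i\,da_i\sim(2\pi\bar a_i)^{-\frac{m-1}2}e^{-a_i}E_ie^{-E_i}\,dE_i\,da_i,$$
where $\bar a_\pm=5\ell/3$ and $\bar a_0=8\ell/3$. Moreover,
$$y_i=a_i+\tfrac{m-1}2\log(2\pi\bar a_i)-\log E_i+o(1).$$

The horizontal displacements of $p_\pm$ from $p_0$ have lengths $\sqrt{r_\pm^2-(y_0-y_\pm)^2}\sim w:=4\ell/3$. Their directions $e_\pm\in\mathbb S^{m-2}$ are nearly opposite. Let $\zeta/\sqrt w\in\mathbb R^{m-2}$ be the normal coordinates of $e_+$ at $-e_-$; there is no $\zeta$ when $m=2$. After integration over $e_-$, the horizontal volume element is asymptotic to
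$$\tfrac{25}{16}\,|\mathbb S^{m-2}|\,w^{3(m-2)/2}\,dr_-\,dr_+\,d\zeta.$$

Taylor expansion at the exact arch gives
$$r=\tfrac54(r_-+r_+)-\tfrac34(2a_0-a_--a_+)-Z+\mathcal E,$$
where
$$Z=\tfrac34\Big((m-1)\log\tfrac85+\log\frac{E_-E_+}{E_0^2}\Big)+\frac{|\zeta|^2}4.$$
To state the error, let $V\in\mathbb R^5$ collect the deviations $a_i-\bar a_i$ and $r_\pm-5\ell/3$, and put $G=1+\sum_i|\log E_i|+|\zeta|^2$. All deviations in the window are $o(\ell)$, so $\mathcal E=o(1)(|V|+G)$ uniformly.

*The event $d^*-b^*>\ell$.* Write
$$a_\pm=b^*-\alpha_\pm,\quad r_\pm=b^*-\beta_\pm,\quad a_0=b^*+\ell+s_1,\quad r=b^*+\ell+s_2.$$
The four numbers $\alpha_\pm,\beta_\pm$ are nonnegative with minimum zero, and the event is $s_1,s_2>0$. With $\alpha=\alpha_-+\alpha_+$ and $\beta=\beta_-+\beta_+$, the expansion of $r$ gives
$$\tfrac32b^*=\tfrac52\ell+\tfrac32s_1+s_2+\tfrac34\alpha+\tfrac54\beta+Z-\mathcal E,\tag{9}$$
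$$a_-+a_0+a_+=6\ell+4s_1+2s_2+\tfrac12\alpha+\tfrac52\beta+2Z-2\mathcal E.\tag{10}$$
On the event, (9) implies $|V|\le C(s_1+s_2+\alpha+\beta+G)$. Then (10) implies
$$a_-+a_0+a_+-6\ell\ge c|V|+2Z-G/10.$$
The function $e^{-c|V|-2Z+G/10}\prod_iE_ie^{-E_i}$ is integrable in $(V,E,\zeta)$. Every fixed $(V,E,\zeta)$ eventually lies in the window. By dominated convergence, we may set $\mathcal E=0$ and remove the window.

*Evaluation.* By (9), $db^*=\frac23\,ds_2$. Summing over the four choices of the vanishing variable among $\alpha_\pm,\beta_\pm$, the integral over $V$ contributes
$$\frac23\cdot\frac14\cdot\frac12\cdot\frac{\frac12+\frac12+\frac52+\frac52}{(\frac12)^2(\frac52)^2}\,e^{-6\ell-2Z}=\frac8{25}\,e^{-6\ell-2Z}.$$
Finally,
$$\int e^{-2Z}\prod_iE_ie^{-E_i}\,dE\,d\zeta=(5/8)^{3(m-1)/2}\,\Gamma(1/2)^2\,\Gamma(5)\,(2\pi)^{(m-2)/2}.$$
Collecting the factors gives
$$I(\ell)\sim3\,|\mathbb S^{m-2}|\,(2\pi)^{3/2-m}(5/64)^{(m-1)/2}w^{-3/2}e^{-6\ell},$$
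which is the stated expression. ∎

### 3.4 The limit law

**Theorem 10** *Assume (A). Let $L_N=2\|\Lambda\|_\infty$ be the length of the longest bar of $X_1,\dots,X_N$, and put*
$$Q=\prod_{j=2}^m\sqrt{\frac{\theta_j}{\theta_1}}\ \int_{\mathbb S^{m-1}}\exp\Big(-\frac T2\sum_{j=2}^m\Big(\frac{\theta_1}{\theta_j}-1\Big)\omega_j^2\Big)d\omega,$$
$$t_N=\log\big(c_m(\log N)^{m-1}T^{-3/2}Q\big).$$
*Then $t_N=T+O(\log T)$, and for every real $z$,*
$$\mathrm P\Big(6\sqrt{2\log N/\theta_1}\;L_N-t_N\le z\Big)\longrightarrow\exp(-e^{-z}).$$
*Moreover,*
$$\mathrm E\,L_N\sim\frac{\sqrt{\theta_1}\,T}{6\sqrt{2\log N}}.$$
*For every fixed $\eta>0$, with probability tending to one, the longest bar comes from an $\eta$-arch of the rescaled cloud. Its death-to-birth ratio tends to $8/5$ in probability.*

**Proof** By (6), $cT^{-(m-1)/2}\det\Sigma\le Q\le C\det\Sigma$, which gives the estimate of $t_N$. Put $t=t_N+z$ and $\ell=t/6$.

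Let $\eta\to0$ so slowly that Proposition 8 still holds with probability tending to one, with both $\eta T/\log T$ and $\varepsilon T/\log T$ tending to infinity. The expected number of $\eta$-arches is at most $e^{o(T)}$, by (8). If $p_0$ projects to a point where $\gamma>2$, then (5) supplies an extra factor $e^{1-y(p_0)}$. So with probability tending to one there are no such arches.

Let $W$ count the remaining $\eta$-arches with $d^*-b^*>\ell$, up to reversal. Proposition 8 gives
$$\mathrm P(\sqrt S\,L_N\le\ell)=\mathrm P(W=0)+o(1).$$

*The mean of $W$.* Whether an arch is counted depends only on the other sample points within $T/2$ of its vertices. These regions have mass $N^{o(1)}$. Replacing the sample in them by a Poisson process therefore costs $N^{-1+o(1)}$ in total variation.

We may also replace $n(p)$ by $e^{-\gamma\langle p-x,\nu\rangle}$, where $x$ is the projection of $p_0$. By (5) and a thinning coupling, this changes each nearest neighbour with probability $O(e^{-cT})$. Both errors are negligible against the total weight $e^{o(T)}$.

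Dilation by $\gamma$ and a vertical shift by $m\log\gamma$ produce the model of Proposition 9. The image of our window lies between two windows admissible there, with $\gamma\ell$ in place of $\ell$. Consequently,
$$
\begin{aligned}
\mathrm E\,W&\sim\int_{\gamma\le2}\gamma^{m-1}I(\gamma\ell)\,dx\\
&\sim c_m(S/2)^{m-1}t^{-3/2}e^{-t}(\det\Sigma)^{1/2}\int_{\gamma\le2}\gamma^{m-3/2}e^{-t(\gamma-1)}\,d\omega.
\end{aligned}
$$
By (6), the last integral and the integral in $Q$ are both carried by $\{\gamma^2-1\le K/T\}$, up to a relative error that tends to zero as $K\to\infty$. On this set their integrands are asymptotically equal. Hence $\mathrm E\,W\to e^{-z}$.

*Factorial moments.* Fix $j$ and consider $j$ distinct arches. If their top vertices are more than $3T$ apart, the relevant regions are disjoint, and the Poisson approximation factorizes. In the resulting product integral, the tuples violating this separation have weight at most $e^{-T+o(T)}$. So separated arches contribute $e^{-jz}+o(1)$.

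For the other tuples, group the arches by linking top vertices at distance at most $3T$. Some group contains at least four distinct points, whose total height is at least $(5/4-o(1))T$. By (8), that group has weight at most $e^{-T/4+o(T)}$, and every other group has weight at most $e^{o(T)}$. These tuples are negligible.

Thus all factorial moments converge to those of the Poisson law with mean $e^{-z}$, and $\mathrm P(W=0)\to\exp(-e^{-z})$. Since $\sqrt{S/(2\log N)}=1+O(T/\log N)$, the limit law follows.

Proposition 2 gives $\sqrt S\,L_N\le16\,d_H(Y,D)$. So $\sqrt S\,L_N/T$ is uniformly integrable by Proposition 6, and its mean tends to $1/6$. The last two assertions follow from Proposition 8. ∎

**Remark 11** *If $\Sigma$ is fixed and $\theta_1$ has multiplicity $k$, then $T\sim(m-1)\log\log N$, and Laplace's method gives*
$$Q\sim|\mathbb S^{k-1}|\Big(\frac{2\pi}T\Big)^{(m-k)/2}\prod_{j>k}\frac{\theta_j}{\sqrt{\theta_1(\theta_1-\theta_j)}}.$$
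*So $\theta_1$ sets the scale of the longest loop, while the other eigenvalues affect only lower-order terms. For two variables with unit variances and fixed $\rho\in(0,1)$,*
$$t_N=\log\log N-2\log\log\log N+\log\frac{81\sqrt5\,(1-\rho)}{4\sqrt{\rho(1+\rho)}}+o(1).$$

## 4. Dependency on the correlation coefficient

Let the coordinates of the normal vectors have unit variances and common correlation $\rho\in[0,1)$. Then $\theta_1=1+(m-1)\rho$ and $\theta_2=\dots=\theta_m=1-\rho$. Write $\tau=\log\log N$ and $\log_+=\max(\log,0)$.

**Theorem 12** *Uniformly in $\rho\in[0,1)$,*
$$\mathrm E\|\Lambda\|_\infty=\frac{(m-1)\sqrt{1+(m-1)\rho}}{12\sqrt{2\log N}}\Big(\log_+\big((1-\rho)\log N\big)+o(\tau)\Big).$$

**Proof** Fix $\delta\in(0,1)$. Theorem 10 holds along every sequence satisfying (A), so it gives the formula uniformly in the range $\theta_2/\theta_1\ge(\log N)^{\delta-1}$.

For smaller ratios, after normalizing $\theta_1=1$, the sample is the image under a linear contraction of a sample whose ratio is exactly $(\log N)^{\delta-1}$. Such a map preserves convexity and does not increase Hausdorff distances. Propositions 2 and 6 therefore give, uniformly in this range,
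$$\sqrt{2\log N/\theta_1}\;\mathrm E\,L_N\le\big(16\delta(m-1)+o(1)\big)\tau.\tag{11}$$
Here $\log_+((1-\rho)\log N)\le\delta\tau+O(1)$. Letting $\delta\to0$ completes the proof. ∎

In particular, for fixed $\rho\in[0,1)$, the ratio of the mean sup-norm to its uncorrelated value tends to $\sqrt{1+(m-1)\rho}$. The second-order terms of Theorem 10 locate the point where this growth stops.

**Theorem 13** *Let $\operatorname{med}_N(\rho)$ be a median of $L_N$. If $\rho_N$ maximizes it over $[0,1)$, exactly or up to an error $o((\log N)^{-1/2})$, then*
$$(1-\rho_N)\log\log N\longrightarrow\frac{2m}{m-1}.$$

**Proof** Put
$$F(\rho)=\frac{6\sqrt{2\log N}}{(m-1)\sqrt m}\operatorname{med}_N(\rho).$$
Along any sequence satisfying (A), Theorem 10 gives
$$F=\sqrt{\theta_1/m}\;\frac{t_N-\log\log2+o(1)}{m-1}.\tag{12}$$
The choice $1-\rho=1/\tau$ yields $F\sim\tau$, so $F(\rho_N)\ge(1-o(1))\tau$.

A median of a nonnegative variable is at most twice its mean. Thus (11), with $\delta=1/400$, shows that $\rho_N$ eventually satisfies (A). Now (12) and $t_N\sim T$ force $\rho_N\to1$ and $\log(1-\rho_N)=o(\tau)$.

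Consider any sequence with these two properties, and put $x=(1-\rho)\tau$. Then $T\sim(m-1)\tau$, and Laplace's method gives
$$Q\sim2\Big(\frac{2\pi}T\Big)^{(m-1)/2}\Big(\frac{x}{m\tau}\Big)^{m-1}.$$
Also,
$$\sqrt{\theta_1/m}=1-(1+o(1))\frac{(m-1)x}{2m\tau}.$$
Substitution in (12) yields
$$F=B_N+\log x-(1+o(1))\frac{m-1}{2m}\,x+o(1),$$
where $B_N$ does not depend on $\rho$. The function $\log x-(m-1)x/(2m)$ has its unique maximum at $x=2m/(m-1)$, and tends to $-\infty$ at both ends of $(0,\infty)$. Comparing $\rho_N$ with the sequence that takes this value of $x$ proves the theorem. ∎

## 5. Concluding remarks

Correlation acts on the longest loop of a large normal sample in two opposite ways. It stretches the leading principal direction, which enlarges the gaps between outliers at the two tips of the cloud. It also sharpens those tips, which leaves fewer places for an arch to form. The first effect is multiplicative and the second is only logarithmic. For this reason the turning point tends to $\rho=1$, and the mean sup-norm can exceed its uncorrelated value by a factor approaching $\sqrt m$.

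These results concern the sup-norm as $N\to\infty$, and the asymptotic parameter $\log\log N$ grows very slowly. They make no prediction for windows of 50 observations. They are consistent with the bound of Aromi, Katz and Vives, whose constant grows with $N$. They show that the suppression of loops by correlation depends on the sample size and on the norm: for the longest loop of a large normal sample, it begins only at nearly perfect correlation.

## References

Robert J. Adler, Omer Bobrowski and Shmuel Weinberger. Crackle: the homology of noise. *Discrete Comput. Geom.*, 52(4):680–704, 2014.

Lloyd L. Aromi, Yuri A. Katz and Josep Vives. Topological features of multivariate distributions: dependency on the covariance matrix. *Commun. Nonlinear Sci. Numer. Simul.*, 103:105996, 2021.

Dominique Attali, André Lieutier and David Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.*, 46(4):448–465, 2013.

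Alexey Balitskiy, Baris Coskunuzer and Facundo Mémoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.

Omer Bobrowski, Matthew Kahle and Primoz Skraba. Maximally persistent cycles in random geometric complexes. *Ann. Appl. Probab.*, 27(4):2032–2060, 2017.

Omer Bobrowski and Primoz Skraba. A universal law of large numbers for extreme cycles in random Čech complexes. arXiv:2609.19474, 2026.

Peter Bubenik. Statistical topological data analysis using persistence landscapes. *J. Mach. Learn. Res.*, 16(1):77–102, 2015.

Nicolas Chenavier and Christian Hirsch. Extremal life times of persistent loops and holes. arXiv:2009.13202, 2020.

Marian Gidea and Yuri Katz. Topological data analysis of financial time series: landscapes of crashes. *Physica A*, 491:820–834, 2018.

Christian Hirsch, Nikolaj Nyvold Lundbye and Moritz Otto. Poisson approximation of large-lifetime cycles. arXiv:2412.17482, 2024.

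Tailen Hsing and Holger Rootzén. Extremes on trees. *Ann. Probab.*, 33(1):413–444, 2005.

Rob J. Hyndman, Sevvandi Kandanaarachchi and Katharine Turner. When lookout sees crackle: anomaly detection via kernel density estimation. arXiv:2603.22636, 2026.

Takashi Owada and Omer Bobrowski. Convergence of persistence diagrams for topological crackle. *Bernoulli*, 26(3), 2020. arXiv:1810.01602.

Mathew D. Penrose. Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.*, 30:628–639, 1998.

Matthew C. B. Zaremsky. Bestvina–Brady discrete Morse theory and Vietoris–Rips complexes. *Amer. J. Math.*, 144(5), 2022.
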